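\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\algname}{$\mathsf{SPRISS}$}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lavg}{\ell_{\D,k}}
\newcommand{\lmax}{\ell_{\max,\D,k}}
\newcommand{\fhat}{\hat f_{S_\ell}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sampling Reads Without Pseudodimension:\\ An Elementary Proof of the Guarantees of \algname}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The frequent $k$-mers of a sequencing dataset can be approximated from a random sample of its reads. The algorithm \algname\ of Santoro, Pellegrina, and Vandin does so with a sample size that depends only logarithmically on the number of $k$-mer positions in a bag of reads. Its analysis rests on the uniform convergence theorem for classes of bounded pseudodimension, used with an experimental estimate of its constant. In this work we prove the same guarantees, for the same sample size, by a union bound. The point is that a binomial tail is at most Hoeffding's bound times a factor proportional to the success probability, and that these probabilities have a small sum. The only result we quote is Stirling's formula. The proof establishes the stated constant, and it shows that for typical parameters about a quarter of the sample can be saved.
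\end{abstract}

\textbf{keywords}: frequent $k$-mers; read sampling; union bound; binomial tails

\section{Introduction}

Many analyses of sequencing data depend only on the substrings of length $k$, or $k$-mers, that occur often in the reads. Such $k$-mers remain visible in a random sample, so the whole dataset need not be processed. The question is how large the sample must be for all the estimates to be accurate at once.

Santoro, Pellegrina, and Vandin~\cite{spriss} answer this question for their algorithm \algname, which draws $m$ bags of $\ell$ reads and counts the bags that contain each $k$-mer. A union bound over all possible $k$-mers appears too costly. They therefore bound the pseudodimension of an associated family of functions and invoke a deep theorem on empirical processes. We show that the union bound is enough, provided that each $k$-mer is charged in proportion to its frequency.

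\subsection{Our Contributions}
\begin{itemize}
\item We give an elementary proof of the main result of~\cite{spriss} (Proposition~6 there, Proposition~\ref{prop:main} here). It uses no range spaces, shattering, symmetrization, or chaining.
\item We prove the constant $2$ in the sample size, where the original argument gives an unspecified constant. Sections~\ref{sec:A}--\ref{sec:C} are the entire proof whenever $\delta\le 0.13$, and for every $\delta$ when a bag can hold at least $4$ positions and there are at least $8$ possible $k$-mers. Keeping the exact constant in the few remaining cases takes a case analysis and a small table (Section~\ref{sec:D}).
\item We obtain a smaller sample size, in which the average read length replaces the maximum one and the natural logarithm replaces the binary one.
\end{itemize}

\subsection{Related Works}

Sampling $k$-mers in bags was introduced in \textsc{SAKEIMA}~\cite{sakeima}, whose analysis uses the VC dimension. The analysis of \algname\ uses the sample bound of Talagrand~\cite{talagrand} and Long~\cite{long}, with the absolute constant set to the value $0.5$ suggested by the experiments in~\cite{loffler}. We keep the elementary comparison between frequencies and bag probabilities from~\cite{spriss}, and we prove it again.

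The idea of a union bound that exploits a small sum of means is not ours. The closest work is that of Pellegrina and Vandin~\cite{silvan} on betweenness centrality, where this sum is the average shortest path length. Cohen and Kontorovich~\cite{cohen} and Blanchard and Vor\'a\v{c}ek~\cite{blanchard} give dimension-free bounds on the largest deviation of many Bernoulli means, and the inequality of Kearns and Saul~\cite{kearns} also improves on Hoeffding's for small means. Such results give sample sizes of the right order, but we know of no earlier proof of the bound stated in~\cite{spriss}.

Our starting estimate, Eq.~\ref{eq:classical}, is classical. It combines a summation of de Moivre (see~\cite{diaconis}) with Stirling's formula, and essentially the same bound appears in~\cite{ferrante} and~\cite[Theorem~2.2]{zhu}. We include its short proof. What we add is the form given in Proposition~\ref{prop:tail}, which can be summed over all $k$-mers.

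\section{Preliminaries}

We follow the notation of~\cite{spriss}. The dataset $\D$ consists of $n$ reads of lengths $n_1,\dots,n_n\ge k$ over an alphabet $\Sigma$ of size $\sigma$. Read $i$ has $n_i-k+1$ positions for a $k$-mer. The average and the maximum of these numbers are $\lavg$ and $\lmax$. A $k$-mer $K\in\Sigma^k$ that occupies $o_\D(K)$ positions has \emph{frequency} $f_\D(K)=o_\D(K)/(n\lavg)$, so the frequencies sum to $1$.

The sample $S_\ell$ consists of $m$ bags of $\ell$ reads, where all $m\ell$ reads are drawn from $\D$ independently and uniformly. Let $\hat p_K$ be the fraction of the bags in which $K$ occurs. We set
\[
\lambda=\ell\lavg,\qquad \fhat(K)=\frac{\hat p_K}{\lambda},\qquad
G(u)=\frac{\lmax}{\lavg}\left(1-(1-u)^{1/\ell}\right)\quad(0\le u\le1).
\]
Note that $G$ is strictly increasing.

Fix a threshold $\theta\in(0,1]$ and an error $\varepsilon\in(0,\theta)$. As in~\cite[Supplemental Section~C]{spriss}, the bag size satisfies $\ell\le1/(\lavg\theta)$, that is, $\lambda\theta\le1$. This condition makes the threshold $\tilde\theta=G(\lambda\theta)$ well defined, and Section~\ref{sec:E} shows that the result is false without it. The following definition lists the four guarantees of~\cite{spriss}.

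\begin{definition}
A $k$-mer $K$ is \emph{correctly estimated} if all of the following hold:
\begin{itemize}
\item[(i)] if $f_\D(K)\ge\theta$ and $f_\D(K)\ge\tilde\theta$, then $\fhat(K)\ge\theta-\varepsilon/2$;
\item[(ii)] if $\fhat(K)\ge\theta-\varepsilon/2$, then $f_\D(K)\ge\theta-\varepsilon$;
\item[(iii)] if $f_\D(K)\ge\theta$, then $f_\D(K)\ge\fhat(K)-\varepsilon/2$;
\item[(iv)] if $\lambda(\fhat(K)+\varepsilon/2)\le1$, then $f_\D(K)\le G\big(\lambda(\fhat(K)+\varepsilon/2)\big)$.
\end{itemize}
We denote by $F_K$ the probability that $K$ is not correctly estimated.
\end{definition}

Throughout we write
\[
\eta=\frac{\lambda\varepsilon}{2}<\frac12,\qquad x=2m\eta^2,\qquad T(p)=\Pr\big(\Bin(m,p)>m(p+\eta)\big).
\]
We first bound $F_K$ by two binomial tails (Section~\ref{sec:warmup}), then estimate these tails (Section~\ref{sec:tail}), and finally sum over $K$ (Section~\ref{sec:main}).

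\section{Warm-Up: From $k$-mers to Binomial Tails}
\label{sec:warmup}

Let $p_K$ be the probability that $K$ occurs in a bag, so that $m\hat p_K$ has distribution $\Bin(m,p_K)$. The following result is proved in Supplemental Section~\ref{sec:A}.

\begin{proposition}
\label{prop:reduction}
We have $p_K\le\lambda f_\D(K)$, and hence $\sum_Kp_K\le\lambda$. Properties (i) and (iv) hold if $\hat p_K\ge p_K-\eta$, and properties (ii) and (iii) hold if $\hat p_K\le p_K+\eta$. In particular, $F_K\le T(p_K)+T(1-p_K)$.
\end{proposition}

Hoeffding's inequality would now give $\sum_KF_K\le2\sigma^ke^{-x}$. This charges the same amount to every $k$-mer, even to one that does not occur in $\D$. To use $\sum_Kp_K\le\lambda$ we need a tail bound that is linear in $p$.

\section{An Improvement: A Tail Bound Proportional to the Mean}
\label{sec:tail}

The next proposition is the core of the argument. Both results of this section are proved in Supplemental Section~\ref{sec:B}.

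\begin{proposition}
\label{prop:tail}
Suppose that $\eta>1/m$ and $y=2m(\eta-1/m)^2\ge1/5$. Let $p\in[0,1]$ and $r=\min(p,1-p)$. Then
\[
T(p)\le\frac{r\,e^{2(\eta-r)}}{\sqrt{\pi x}}\;e^{1-x}.
\]
\end{proposition}

Adding the two tails gives the bound that replaces Hoeffding's inequality.

\begin{proposition}
\label{prop:twosided}
If $x\ge3$, then $T(p)+T(1-p)\le\frac13\min(ep,1)\,e^{1-x}$ for every $p\in[0,1]$.
\end{proposition}

\section{\algname: The Sample Size from a Union Bound}
\label{sec:main}

When $x\ge3$, Propositions~\ref{prop:reduction} and~\ref{prop:twosided} give
\begin{equation}
\label{eq:union}
\Pr(\text{some $k$-mer is not correctly estimated})\le\sum_KF_K\le\frac13\min(e\lambda,\sigma^k)\,e^{1-x}.
\end{equation}
The dependence among the $k$-mers of a read plays no role here. Eq.~\ref{eq:union} leads to the main result of~\cite{spriss} (see Supplemental Section~\ref{sec:C}).

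\begin{proposition}
\label{prop:main}
Let $\theta\in(0,1]$, $\varepsilon\in(0,\theta)$, $\delta\in(0,1)$, and let $k$ and $\ell\le1/(\lavg\theta)$ be positive integers. If
\begin{equation}
\label{eq:size}
m\ge\frac{2}{\varepsilon^2}\left(\frac1{\ell\lavg}\right)^2\left(\lfloor\log_2\min(2\ell\lmax,\sigma^k)\rfloor+\ln\frac1\delta\right),
\end{equation}
then, with probability at least $1-\delta$, properties (i)--(iv) hold for all $k$-mers simultaneously.
\end{proposition}

Eq.~\ref{eq:union} also shows that the last factor of Eq.~\ref{eq:size} may be replaced by
\[
\max\left\{3,\ \ln\min(e\ell\lavg,\sigma^k)+\ln(1/\delta)\right\}.
\]
For example, one setting in the experiments of~\cite{spriss} is $k=31$, $\theta=10^{-7}$, $\delta=0.1$, and $\ell=\lfloor0.9/(\theta\lavg)\rfloor$. There the factor drops from more than $26.3$ to less than $19.4$.

\section{Conclusions}

The guarantees of \algname\ follow from one inequality for the binomial distribution and the fact that frequencies sum to $1$. Proposition~\ref{prop:twosided} is not specific to $k$-mers, and it applies in the same way whenever each sample is a random set of small expected size.

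\appendix
\section*{\Large Supplemental Material}

\section{Analysis of the Warm-Up}
\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $g$ be the fraction of the reads of $\D$ that contain $K$. Each of them contains $K$ between $1$ and $\lmax$ times, so $g\le\lavg f_\D(K)\le\lmax\,g$. Since $p_K=1-(1-g)^\ell\le\ell g$ and $G(p_K)=g\,\lmax/\lavg$, we get
\[
p_K/\lambda\le f_\D(K)\le G(p_K).
\]
If $\hat p_K\le p_K+\eta$, the left inequality gives $f_\D(K)\ge\fhat(K)-\varepsilon/2$, which implies (ii) and (iii). If $\hat p_K\ge p_K-\eta$, the right inequality and the monotonicity of $G$ give (iv). They also give (i), because $f_\D(K)\ge G(\lambda\theta)$ forces $p_K\ge\lambda\theta$.
\end{proof}

\section{Analysis of the Tail Bound}
\label{sec:B}

We use Stirling's formula in the following form~\cite{robbins}: for $j\ge1$, $j!=\sqrt{2\pi j}\,(j/e)^je^{\rho_j}$, where the sequence $\rho_j$ is positive and decreasing. Write $q=1-p$, $w(u)=4u(1-u)$, and
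\[
H(b)=b\ln\frac bp+(1-b)\ln\frac{1-b}{q}=\int_p^b\frac{4(b-u)}{w(u)}\,du .
\]

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
We may assume $0<p<1-\eta$, since otherwise $T(p)=0$. Let $P_j=\Pr(\Bin(m,p)=j)$, let $a=\lfloor m(p+\eta)\rfloor/m$, and let $b=p+\eta-1/m$. Then $p<b<a<1$. The identity $(j-mp)P_j=p(m-j+1)P_{j-1}-p(m-j)P_j$ telescopes, and gives
\[
m\eta\,T(p)\le\sum_{j>ma}(j-mp)P_j=mp(1-a)P_{ma}.
\]
By Stirling's formula, $P_{ma}\le e^{-mH(a)}/\sqrt{2\pi ma(1-a)}$. As $\eta\sqrt{2\pi m}=\sqrt{\pi x}$ and $H$ increases on $[p,1)$,
\begin{equation}
\label{eq:classical}
T(p)\le\frac{p}{\sqrt{\pi x}}\sqrt{\frac{1-a}{a}}\;e^{-mH(a)}\le\frac{p}{\sqrt{\pi x}}\sqrt{\frac{1-b}{b}}\;e^{-mH(b)}.
\end{equation}

Let $c$ be the point of $[p,b]$ nearest to $1/2$, and let $z=|1-2c|$. On $[p,b]$ we have $w\le1-z^2$, so $mH(b)\ge y/(1-z^2)$. The function $e^{2u}\sqrt{(1-u)/u}$ has logarithmic derivative $2-2/w(u)\le0$, so $\sqrt{(1-b)/b}\le e^{2(c-b)}\sqrt{(1-c)/c}$. Since $y+2(b-p)=x-2\eta$, Eq.~\ref{eq:classical} gives
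\[
T(p)\le\frac{e^{2\eta-x}}{\sqrt{\pi x}}\left[\,p\sqrt{\frac{1-c}{c}}\;e^{2(c-p)}\,e^{-yz^2/(1-z^2)}\right].
\]
The last factor satisfies
\[
e^{-yz^2/(1-z^2)}\le e^z\sqrt{\frac{1-z}{1+z}}.
\]
Indeed, the two sides agree at $z=0$, and the comparison of their logarithmic derivatives reads $z(1-z^2)\le2y$, which holds because $z(1-z^2)\le2/\sqrt{27}<2/5$.

If $p\le1/2$, then $z=1-2c$, and the bracket is at most $pe^{1-2p}$. If $p>1/2$, then $c=p$ and $z=1-2q$, and the bracket is at most $qe^{1-2q}$. In both cases it is at most $re^{1-2r}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twosided}]
By symmetry we may assume $p\le1/2$. We have $m\eta=x/(2\eta)>1$, $y\ge x-4\eta\ge1$, and $\sqrt{\pi x}>3$. By Proposition~\ref{prop:tail}, each of $T(p)$ and $T(1-p)$ is at most $\frac13pe^{2(\eta-p)}e^{1-x}$. Their sum is at most $\frac13e^{1-x}$, because $2pe^{1-2p}\le1$. If $p>\eta$, the sum is also at most $\frac23pe^{1-x}$. If $p\le\eta$, then $T(1-p)=0$ and the sum is at most $\frac e3pe^{1-x}$.
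\end{proof}

\section{Analysis of the Main Result}
\label{sec:C}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $L=\ell\lmax\ge\lambda$ and $d=\lfloor\log_2\min(2L,\sigma^k)\rfloor$. Eq.~\ref{eq:size} says that $x\ge d+\ln(1/\delta)$, so it is enough to show that $\sum_KF_K\le e^{d-x}$.

For every integer $j\ge1$ we have $2^j-1\le3e^{j-2}$. This is clear for $j\le2$, and afterwards the left side grows by a factor of at most $7/3<e$ at each step. By the definition of $d$, either $L\le2^d-1$ or $\sigma^k\le2^{d+1}-1$. Hence $\min(eL,\sigma^k)\le3e^{d-1}$, and Eq.~\ref{eq:union} completes the proof when $x\ge3$.

The case $x<3$ requires $d\le2$, and here we use Proposition~\ref{prop:boundary} below. If $2<x<3$, it gives Eq.~\ref{eq:union} again. If $x\le2$, then $d\le1$. For $d=1$ we have $x>1$, and $L=1$ or $\sigma^k\le3$, so it gives $\sum_KF_K\le\min(L,\sigma^k/3)e^{1-x}\le e^{1-x}$. For $d=0$ there is a single $k$-mer, with $\hat p_K=p_K=1$ and $F_K=0$.
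\end{proof}

\section{Analysis of the Boundary Cases}
\label{sec:D}

This section serves only to keep the exact constant when $x<3$.

\begin{proposition}
\label{prop:boundary}
Let $x>1$. Set $\kappa=1$ if $x\le2$, and $\kappa=e/3$ if $x>2$. Then $F_K\le\min(\kappa p_K,1/3)\,e^{1-x}$.
\end{proposition}

\begin{proof}
Let $p=\min(p_K,1-p_K)$, $q=1-p$, and
\[
U=T(p)e^{x-1},\qquad W=T(q)e^{x-1},\qquad B=\min(\kappa p,1/3),\qquad \eta_0=\frac1{\sqrt{2m}},\qquad h=\frac{e^{2\eta}}{\sqrt{\pi x}}.
\]
Then $\eta_0<\eta<1/2$, $m\ge3$, and $m\eta>1$. For fixed $m$, $h$ decreases in $\eta$ on $(0,1/2]$. We prove two claims:
\[
\text{(a)}\ \ U\le B\text{ and }W\le B;\qquad\qquad\text{(b)}\ \ U+W\le B\text{ if }\eta<\min(p,1/3).
\]
They suffice, because outside case (b) only one tail contributes to $F_K$. If $p\le\eta$, then $W=0$. If $p>\eta\ge1/3$, then (ii) cannot fail, since $\lambda f_\D(K)\ge p>1-2\eta\ge\lambda(\theta-\varepsilon)$. Nor can (iii), since $f_\D(K)\ge\theta$ gives $\lambda f_\D(K)>2\eta\ge1-\eta\ge\hat p_K-\eta$.

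\medskip\noindent\emph{Two bounds for small $m$.} For integers $s$ with $m\eta_0<s\le m$, let
\[
\alpha_{m,s}=\Pr\big(\Bin(m,\tfrac sm-\eta_0)\ge s\big),\qquad
\Phi_s(t)=\binom ms\max(\tfrac sm-t,0)^{s-1}e^{2mt^2-1},
\]
and let $\alpha_m=\max_s\alpha_{m,s}$ and $\beta_m=\max_s\max\{\Phi_s(\eta_0),\Phi_s(1/2)\}$. Table~\ref{tab} lists these explicit numbers.

If $T(p)>0$, then $T(p)=\Pr(\Bin(m,p)\ge s)$ for $s=\lfloor m(p+\eta)\rfloor+1\in\{2,\dots,m\}$, and $p<s/m-\eta$. For $j\ge s$, the function $u^j(1-u)^{m-j}e^{2m(s/m-u)^2}$ is nondecreasing on $(0,s/m)$, since its logarithmic derivative is $4(j-mu)/w(u)-4(s-mu)\ge0$. Moving $u$ from $p$ up to $s/m-\eta_0$ gives $U\le\alpha_{m,s}$. The same argument applies to $q$, for which $s=m$ when $\eta<p\le\eta_0+1/m$. Thus
\begin{equation}
\label{eq:alpha}
U,W\le\alpha_m,\qquad\text{and}\qquad W\le\alpha_{m,m}\ \text{ if }p\le\eta_0+1/m.
\end{equation}
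Next, $T(p)\le\binom msp^s$ gives $U\le p\,\Phi_s(\eta)$. For $t<s/m$, the derivative $\Phi_s'(t)$ has the sign of the concave quadratic $4t(s-mt)-(s-1)$. This quadratic is never positive if $2\le s\le m-2$, and it is nonnegative at $t=1/2$ if $s\ge m-1$. In either case the maximum of $\Phi_s$ on $[\eta_0,1/2]$ is at an endpoint, so $U\le\beta_mp$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|ccccccccc|}
\hline
$m$&3&4&5&6&7&8&9&10&11\\
\hline
$\eta_0$&.408&.353&.316&.288&.267&.250&.235&.223&.213\\
$\alpha_m$&.208&.176&.168&.158&.150&.145&.139&.136&.133\\
$s$ attaining $\alpha_m$&3&3&4&5&5&6&7&7&8\\
$\alpha_{m,m}=(1-\eta_0)^m$&&&.150&.130&.114&.101&.089&.080&.072\\
$\beta_m$&.825&.879&.838&.894&&&&&\\
\hline
\end{tabular}
\caption{Values used for small $m$. The row $\eta_0$ is rounded down, and the rows of $\alpha$ and $\beta$ are rounded up.}
\label{tab}
\end{table}

\medskip\noindent\emph{Proof of (a).} Let $m\ge7$. Then $y=(\sqrt x-\sqrt{2/m})^2>1/5$. Also $h\le e^{\sqrt{2/7}}/\sqrt\pi<1$, and $h\le e^{\sqrt{4/7}}/\sqrt{2\pi}<e/3$ if $x>2$. So $h\le\kappa$, and Proposition~\ref{prop:tail} gives $U,W\le hpe^{-2p}\le B$.

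Let $m\le6$, and note that $\kappa>0.9$. The table gives $U,W\le0.208$ and $U\le0.9p$. If $W>0$, then $p>\eta_0>0.288$, so $W\le0.9p$ as well.

\medskip\noindent\emph{Proof of (b).} Here $m=x/(2\eta^2)>9x/2$. If $x>2$, then $m\ge7$, and as above $U+W\le2hpe^{-2p}$. This is at most $h/e\le1/3$, and since $p>\eta$ it is also at most $2p/\sqrt{2\pi}<\kappa p$. So assume $x\le2$. Then $B=\min(p,1/3)>\eta_0$.

If $m=5$, then $p\le\eta_0+1/m$, and Eq.~\ref{eq:alpha} gives $U+W\le0.168+0.150$. This suffices when $p\ge1/3$. When $p<1/3$, we use $5(p+\eta)>3$ and $x<10/9$ to get $U\le5p^4e^{1/9}<0.07$, so $U+W<0.22<\eta_0$.

If $6\le m\le11$, the table gives $\alpha_m+\alpha_{m,m}\le\eta_0$ and $2\alpha_m\le\min(\eta_0+1/m,1/3)$. By Eq.~\ref{eq:alpha}, the first inequality settles $p\le\eta_0+1/m$, and the second settles $p>\eta_0+1/m$.

If $m\ge12$, let $\gamma=\eta-1/m$ and $\xi=x-2\eta=\sqrt x(\sqrt x-\sqrt{2/m})>1/2$. Let $Z$ have the probability density $(4m(\gamma-v)+2)/\xi$ for $v\in[0,\gamma]$. Since $p\sqrt{(1-b)/b}=\sqrt{pq}\,\exp(-\int_p^b2\,du/w(u))$, Eq.~\ref{eq:classical} gives
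\[
T(p)\le\sqrt{\frac{pq}{\pi x}}\,\exp\left(-\xi\,\E\frac1{w(p+Z)}\right)\le\sqrt{\frac{pq}{\pi x}}\;e^{-\xi}\,\E\sqrt{w(p+Z)}.
\]
The second step uses Jensen's inequality and $\xi(1/w-1)\ge\frac12\ln(1/w)$. The same bound holds for $T(q)$, with $w(q+Z)=w(p-Z)$. Adding the two bounds and using the concavity of $\sqrt w$, we get $U+W\le4pqh/e$. This is at most $1/3$, because $h\le e^{2\eta_0}/\sqrt\pi<0.85$. It is at most $p$, because $4qh\le4(1-\eta_0)e^{2\eta_0}/\sqrt\pi$, an expression that increases with $\eta_0\le1/\sqrt{24}$ and is less than $2.71<e$ at $1/\sqrt{24}$.
\end{proof}

\section{The Condition on the Bag Size}
\label{sec:E}

The condition $\lambda\theta\le1$ appears in the analysis of~\cite{spriss}, but it is not repeated in the statement of their Proposition~6. It cannot be omitted. Let $k=\ell=1$ and $\Sigma=\mathbb F_3^3$, and let the reads be the $117$ affine lines, each written as a string of $3$ letters. Every letter has frequency $1/27$. For $\varepsilon=0.592$, $\theta=1/3+\varepsilon/2$, and $\delta=0.316$, Eq.~\ref{eq:size} holds with $m=2$. Each line meets $37$ lines, itself included, so the two sampled reads share a letter $K$ with probability $37/117>\delta$. In that event $\fhat(K)=1/3=\theta-\varepsilon/2$ while $f_\D(K)<\theta-\varepsilon$, so (ii) fails.

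Only very small samples behave in this way. If $m\ge12$, Proposition~\ref{prop:main} remains true for $\lambda\theta>1$, where property (i) is void. For $\eta\le1/2$, the arguments for (a) and (b) with $m\ge12$ do not need $\eta<1/3$. For $1/2<\eta<1$, we have $W=0$ and $h\le e^2/\sqrt{24\pi}<e/3$, so $U\le B$ by Proposition~\ref{prop:tail}, whose proof does not use $\eta<1/2$. For $\eta\ge1$ both tails vanish.

\begin{thebibliography}{99}
\small
\bibitem{blanchard} M.~Blanchard and V.~Vor\'a\v{c}ek. Tight bounds for local Glivenko-Cantelli. arXiv:2308.01896, 2023.
\bibitem{cohen} D.~Cohen and A.~Kontorovich. Local Glivenko-Cantelli. In \emph{COLT}, 2023. arXiv:2209.04054.
\bibitem{diaconis} P.~Diaconis and S.~Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statistical Science}, 6(3):284--302, 1991.
\bibitem{ferrante} G.~C. Ferrante. Bounds on binomial tails with applications. \emph{IEEE Transactions on Information Theory}, 67, 2021.
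\bibitem{kearns} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{UAI}, 1998.
\bibitem{loffler} M.~L\"offler and J.~M. Phillips. Shape fitting on point sets with probability distributions. In \emph{ESA}, 2009.
\bibitem{long} P.~M. Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 37:337--354, 1999.
\bibitem{sakeima} L.~Pellegrina, C.~Pizzi, and F.~Vandin. Fast approximation of frequent $k$-mers and applications to metagenomics. \emph{Journal of Computational Biology}, 27(4):534--549, 2020.
\bibitem{silvan} L.~Pellegrina and F.~Vandin. SILVAN: estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462, 2021.
\bibitem{robbins} H.~Robbins. A remark on Stirling's formula. \emph{American Mathematical Monthly}, 62:26--29, 1955.
\bibitem{spriss} D.~Santoro, L.~Pellegrina, and F.~Vandin. SPRISS: approximating frequent $k$-mers by sampling reads, and applications. arXiv:2101.07117, 2021. Journal version, with M.~Comin, in \emph{Bioinformatics}, 2022. Numbering refers to the arXiv version.
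\bibitem{talagrand} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22:28--76, 1994.
\bibitem{zhu} H.~Zhu, Z.~Li, and M.~Hayashi. Nearly tight universal bounds for the binomial tail probabilities. arXiv:2211.01688, 2022.
\end{thebibliography}

\end{document}
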